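\documentclass{article}

\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{braket}
\usepackage[super]{cite}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\Trev}{\Theta_{\mathsf{REV}}}

\begin{document}

\title{Reaching the Graph Capacity Reversibly with a Deck of Cards}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Meiburg showed that the Shannon capacity of a finite graph is within a controlled error of its {\em reversible} and {\em unitary} capacities, the best zero-error rates of reversible and quantum finite automata. We give a short, elementary proof that all three capacities are equal. The proof uses one automaton, which deals a deck of cards into piles. As a separate application, we revisit Meiburg's operator optimization problem. Once the direction of one family of constraints is corrected, its finite-dimensional tensor product value is the Shannon capacity, while its commuting operator value is the number of vertices.
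\end{abstract}

\section{Introduction}
Let $G$ be a finite simple graph with $q\ge1$ vertices. We think of the vertices as the symbols of a channel, and of the edges as the pairs that a receiver might mix up. The largest number of messages that can be sent without error in $n$ uses is $\alpha(G^{\boxtimes n})$, the independence number of the $n$th strong power of $G$. The Shannon capacity\cite{Shannon56} is
\begin{equation}\label{eqn:theta}
    \Theta(G)=\lim_{n\to\infty}\alpha(G^{\boxtimes n})^{1/n}=\sup_{n\ge 1}\,\alpha(G^{\boxtimes n})^{1/n},
\end{equation}
where the limit and the supremum agree by Fekete's Lemma. So $\Theta(G)$ can be approached from below, although the first few terms may say very little about it.\cite{Alon06,Chen26} The upper bounds of Lov\'asz\cite{Lovasz79} and Haemers\cite{Haemers79} are not always tight, and to our knowledge it remains open whether $\Theta$ is computable.

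Meiburg\cite{Meiburg24} approached this question through automata. He defined the {\em reversible capacity} $\Trev$, which only allows codes recognized by reversible finite automata.\cite{Pin92} His main theorem (Theorem 11 there) says that
\begin{equation}\label{eqn:meiburg}
    \Trev(G)\le\Theta(G)\le\Trev(G)^{\log q/(\log q-\log\Trev(G))},
\end{equation}
and that an algorithm giving convergent upper bounds on $\Trev$ would make $\Theta$ computable. He also defined a {\em unitary capacity} $\Theta_U$ using quantum automata, and proved $\Trev\le\Theta_U\le\Theta$. His introduction announces $\Theta_U=\Theta$, but the body of the paper gives these inequalities, and leaves open whether $\Trev=\Theta$.

Meiburg's automaton reads a codeword and then spends extra symbols erasing its memory of it. Estimating the cost of those symbols gives Eq.~\ref{eqn:meiburg}. A second construction, which joins $G$ to ever larger cliques, then makes the cost small. We know of no other proof.

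Here we show that nothing has to be erased. Our automaton keeps its leftover memory in the {\em order} in which it reads the coordinates of the next codeword, where it does no harm. This removes the extra symbols, the estimate of their cost and the auxiliary graphs, and it gives
\begin{equation}
    \Trev(G)=\Theta_U(G)=\Theta(G).
\end{equation}
The whole proof of Meiburg's theorem is in Section~\ref{sec:rev}, and it uses only Eq.~\ref{eqn:theta} and the pigeonhole principle. Section~\ref{sec:quant} passes to $\Theta_U$. Section~\ref{sec:ops}, which the earlier sections do not depend on, finds the tensor product and commuting operator values of a corrected form of his optimization problem.

The ingredients are familiar. Restricting to codewords of one composition is the basic step of the method of types.\cite{CK11} Dealing a deck into piles and stacking them up is, apart from the order within each pile, an inverse riffle shuffle.\cite{BD92} Storing information in an ordering that is otherwise irrelevant is in the spirit of bits-back coding.\cite{Severo24}

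\section{Graph Capacity and Reversible Languages}
Our definitions follow Meiburg's. Let $V=\{0,\dots,q-1\}$ be the vertex set, and write $g\simeq h$ if $g$ and $h$ are equal or adjacent.

\begin{definition}[Codes]
Two words $x,y\in V^m$ are {\em confusable} if $x_i\simeq y_i$ for all $i$. A language $L\subseteq V^*$ is {\em distinguishable} if it contains no two distinct confusable words. Its {\em growth rate} is $\limsup_{m}|L\cap V^m|^{1/m}$. A {\em code} of length $n$ is a distinguishable subset of $V^n$, that is, an independent set of $G^{\boxtimes n}$.
\end{definition}

\begin{definition}[Reversible Capacity]
A {\em partial DFA} has a finite set of states, an initial state, a set of accepting states, and a partial map on the states for each symbol. It rejects whenever a transition is undefined. It is {\em reversible} if each of these maps is injective. The {\em reversible capacity} $\Trev(G)$ is the supremum of the growth rates of distinguishable languages accepted by reversible partial DFAs.
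\end{definition}

Given a code $C$ of length $n$, the obvious automaton for $C^*$ remembers the current block, checks it against $C$, and resets. Its growth rate is $|C|^{1/n}$, which is what we want. But if two codewords end in the same symbol, the reset sends two states to one, and this must happen as soon as $|C|>q$. So we look for an automaton that never resets.

\section{Reversibility}\label{sec:rev}
\subsection{Dealing Cards}
Suppose $C$ is a nonempty code of length $n\ge1$ with {\em constant composition}: each symbol $g$ occurs the same number of times, $n_g$, in every codeword. Take $n$ cards labelled $1,\dots,n$, one for each coordinate.

\begin{definition}[Card Automaton]
A state is an arrangement of the $n$ cards into a nonempty ordered {\em deck} and $q$ ordered {\em piles}, one for each symbol. A state is accepting if all piles are empty, and the initial state is any one accepting state. On reading the symbol $g$:
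\begin{enumerate}
    \item Move the top card of the deck to the top of pile $g$.
    \item If the deck is now empty, let $c_i\in V$ be the pile that holds card $i$. If $c_1\cdots c_n\notin C$, reject. Otherwise stack the piles, in the order $0,\dots,q-1$ from the top, to form the new deck.
\end{enumerate}
\end{definition}

For instance, let $G$ be two nonadjacent vertices and $C=\{010,100\}$. Starting from the deck $123$, listed from the top, the two codewords lead to the different decks $312$ and $321$. From the deck $312$ the automaton next expects a block $c_3c_1c_2$ with $c\in C$, so either $001$ or $010$.

\begin{theorem}\label{thm:cards}
Let $C$ be a nonempty constant-composition code of length $n$. Its card automaton is reversible. From any initial deck, it accepts a distinguishable language of growth rate $|C|^{1/n}$.
\end{theorem}
\begin{proof}
{\em Reversibility.} Given $g$ and the new state, we can undo the transition. The piles were just stacked exactly when they are now all empty. In that case, recover them by cutting the deck into packets of sizes $n_0,\dots,n_{q-1}$. Then, in either case, move the top card of pile $g$ back to the top of the deck.

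{\em Growth.} Split the input into blocks of length $n$. If a block starts with the deck in the order $\pi(1),\dots,\pi(n)$, then its $t$th symbol names the pile of card $\pi(t)$. So the blocks that avoid rejection are exactly those in
$$C_\pi=\{c_{\pi(1)}\cdots c_{\pi(n)} : c\in C\},$$
and each of them leads to a full deck again. Since $|C_\pi|=|C|$, the automaton accepts $|C|^k$ words of length $kn$, and no words of other lengths.

{\em Correctness.} Take two distinct accepted words of equal length, and look at the first block where they differ. Both enter this block with the same deck $\pi$, so their blocks are distinct elements of $C_\pi$. But $C_\pi$ is a code, since it is $C$ with its coordinates permuted. So the two words are not confusable.
\end{proof}

\subsection{The Reversible Capacity}
Asking for constant composition costs only a polynomial factor, which the $n$th root removes.

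\begin{theorem}\label{thm:main}
For every graph $G$, $\Trev(G)=\Theta(G)$.
\end{theorem}
\begin{proof}
A distinguishable language has at most $\alpha(G^{\boxtimes m})$ words of length $m$, so $\Trev(G)\le\Theta(G)$. In the other direction, words of length $n$ have at most $(n+1)^q$ different compositions. Take a maximum code of length $n$, and keep the words with the most common composition. By Theorem~\ref{thm:cards},
\[
\Trev(G)\ge\left(\frac{\alpha(G^{\boxtimes n})}{(n+1)^q}\right)^{1/n}\xrightarrow{\;n\to\infty\;}\Theta(G).\qedhere
\]
\end{proof}

Both parts of Meiburg's theorem follow at once.

\begin{theorem}[Meiburg]\label{thm:meiburg}
Eq.~\ref{eqn:meiburg} holds whenever its exponent is defined, that is, whenever $\Trev(G)<q$. If some algorithm, given $G$, lists upper bounds converging to $\Trev(G)$, then the Shannon capacity is computable.
\end{theorem}
\begin{proof}
We have $\Trev(G)=\Theta(G)\ge1$, and the exponent is at least $1$. To compute $\Theta(G)$ within $\epsilon$, list the upper bounds alongside the lower bounds $\alpha(G^{\boxtimes n})^{1/n}$ until the two are less than $\epsilon$ apart.
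\end{proof}

\section{Quantum Automata}\label{sec:quant}
A Kondacs--Watrous quantum finite automaton\cite{KW97} has a finite-dimensional state space, split into orthogonal continuing, accepting and rejecting subspaces. For each input symbol, and finally for an end marker, it applies a unitary and measures which subspace it is in. Let $p(w)$ be the probability that it accepts $w$.

\begin{definition}[Unitary Capacity]
$\Theta_U(G)$ is the supremum of $\limsup_m\big(\sum_{w\in V^m}p(w)\big)^{1/m}$ over all such automata for which the language $\{w:p(w)>0\}$ is distinguishable.
\end{definition}

We repeat Meiburg's short argument that $\Theta_U$ lies between the other two capacities, since it now determines $\Theta_U$ exactly.

\begin{theorem}\label{thm:unitary}
For every graph $G$, $\Theta_U(G)=\Theta(G)$. In particular, Theorem~\ref{thm:meiburg} also holds with $\Theta_U$ in place of $\Trev$.
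\end{theorem}
\begin{proof}
Since $p(w)\le1$, the sum in the definition is at most $\alpha(G^{\boxtimes m})$, so $\Theta_U\le\Theta$.

Given a reversible partial DFA, use three basis vectors $\ket{s,\mathrm{go}}$, $\ket{s,\mathrm{acc}}$, $\ket{s,\mathrm{rej}}$ for each state $s$. The symbol $g$ sends $\ket{s,\mathrm{go}}$ to $\ket{t,\mathrm{go}}$ if the DFA moves from $s$ to $t$, and to $\ket{s,\mathrm{rej}}$ if the transition is undefined. The end marker sends $\ket{s,\mathrm{go}}$ to $\ket{s,\mathrm{acc}}$ or $\ket{s,\mathrm{rej}}$, according to whether $s$ is accepting. Each of these maps is injective, so it extends to a permutation of the basis. The resulting quantum automaton has $p=1$ on the language of the DFA and $p=0$ elsewhere.\footnote{Meiburg's displayed formula has no end marker, and takes $p(w)$ to be the probability of accepting exactly at the last symbol. For that convention, follow each symbol by a rotation sending $\ket{s,\mathrm{go}}$ to $\sqrt{1-\epsilon}\ket{s,\mathrm{go}}+\sqrt\epsilon\ket{s,\mathrm{acc}}$ for every accepting $s$. A word of length $m\ge1$ then has $p(w)\ge\epsilon(1-\epsilon)^m$ if the DFA accepts it, and $p(w)=0$ otherwise. Letting $\epsilon\to0$ gives the same conclusion.} So $\Theta_U\ge\Trev=\Theta$.
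\end{proof}

\section{Operators}\label{sec:ops}
Meiburg's purpose in defining these capacities was to reach an operator problem that the sum-of-squares hierarchy\cite{NPA08} could bound. The problem describes two copies of an automaton running side by side. Its variables are contractions $A_g,B_g$ for $g\in V$, a Hermitian unitary $S$, and orthogonal projectors $D\preceq F$, all on one Hilbert space $\mathcal H$. With $U_{g,h}=A_gB_h$, the constraints are
\begin{align}
    &A_gB_h=B_hA_g,\quad SA_gS=B_g,\quad SD=DS,\quad SF=FS &&\text{for all } g,h,\label{eqn:sym}\\
    &DU_{g,g}D=U_{g,g}D &&\text{for all } g,\label{eqn:D}\\
    &FU_{g,h}^\dagger F=U_{g,h}^\dagger F &&\text{for } g\simeq h,\label{eqn:F}\\
    &FU_{g,h}D=0 &&\text{for } (g,h)\in E(G).\label{eqn:edge}
\end{align}
The {\em commuting operator value} is the supremum of the real eigenvalues of the objective $D\big(\sum_gU_{g,g}\big)D$ over all solutions. The {\em tensor product value} allows only $\mathcal H=\mathbb C^d\otimes\mathbb C^d$ with $d$ finite, where the $A_g$ act on the first factor and the $B_g$ on the second.

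This is the problem of Meiburg's Sections 6.2 and 6.3, with the norm, projector and symmetry conditions as listed in his Appendix B, and with {\em one correction}: the daggers in Eq.~\ref{eqn:F}. In his Algorithm 1, $F$ marks the pairs of states from which the diagonal can be reached, so it is closed under running {\em backwards}. His operator equations close it under running forwards. We will see at the end of Section~\ref{sec:sound} that a correction is necessary.

\begin{theorem}\label{thm:tensor}
For every graph $G$, the tensor product value of the problem in Eqs.~\ref{eqn:sym}--\ref{eqn:edge} is $\Theta(G)$, and so also $\Theta_U(G)$.
\end{theorem}
We prove the two inequalities in turn.

\subsection{Completeness}
We apply Meiburg's embedding to the card automaton of a constant-composition code $C$ of length $n$. Keep only the states that lie on a run from a full deck to a full deck. Let $T_g\ket s=\ket t$ if $g$ takes $s$ to a kept state $t$, and $T_g\ket s=0$ otherwise. By reversibility, $T_g$ is a contraction. Put $A_g=T_g\otimes I$ and $B_g=I\otimes T_g$, and let $S$ swap the factors. Let $D$ project onto the span of the vectors $\ket{s,s}$. Let $F$ project onto the span of those $\ket{s,t}$ for which two confusable words, possibly equal or empty, take $s$ and $t$ to a common state.

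Then $D\preceq F$, and Eqs.~\ref{eqn:sym}--\ref{eqn:F} hold by construction. If Eq.~\ref{eqn:edge} failed, two distinct confusable words would lead from one state to a common state. Adding a common prefix and suffix would make them both accepted from some initial deck, contrary to Theorem~\ref{thm:cards}.

On the range of $D$, the objective acts as the nonnegative matrix $T=\sum_gT_g$. For a full deck $s$, the entries of $T^{kn}\ket s$ sum to $|C|^k$. So the spectral radius of $T$ is at least $|C|^{1/n}$, and it is an eigenvalue by the Perron--Frobenius theorem. As in Theorem~\ref{thm:main}, we can make $|C|^{1/n}$ approach $\Theta(G)$.

\subsection{Soundness}\label{sec:sound}
Take a tensor product solution whose objective has an eigenvalue $\lambda>0$, with unit eigenvector $\psi$. We need to show $\lambda\le\Theta(G)$.

We may assume that all entries are algebraic numbers. Indeed, fix $d$ and a rational $r$ with $0<r<\lambda$. Being a solution with a unit eigenvector of eigenvalue greater than $r$ is a finite system of polynomial equations and inequalities over $\mathbb Q$, in the real and imaginary parts of the unknowns. By the Tarski--Seidenberg principle,\cite{BPR06} such a system has a real algebraic solution if it has a real one. So a bound for algebraic solutions is a bound on every such $r$, and hence on $\lambda$.

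For $x,y\in V^m$, write $A_x=A_{x_m}\cdots A_{x_1}$, define $B_y$ in the same way, and put
$$M(x,y)=\bra\psi A_xB_y\ket\psi=\bra\psi U_{x_m,y_m}\cdots U_{x_1,y_1}\ket\psi,\qquad W=\{x\in V^m:M(x,x)\ne0\}.$$
We establish three facts. The implied constants depend on the solution, but not on $m$.

{\em First, $|W|\ge\lambda^m$.} The vector $\psi$ is in the range of $D$, so Eq.~\ref{eqn:D} gives $\sum_gU_{g,g}\psi=\lambda\psi$. Hence $\sum_xM(x,x)=\lambda^m$, and each term has modulus at most $1$.

{\em Second, $M(x,y)=0$ if $x$ and $y$ are distinct and confusable.} Their common prefix keeps $\psi$ in the range of $D$. Their first difference sends it into $\ker F$, by Eq.~\ref{eqn:edge}. It stays there, because Eq.~\ref{eqn:F} says $FU_{g,h}=FU_{g,h}F$. And $\ker F$ is orthogonal to $\psi$, since $D\preceq F$.

{\em Third, $W$ can be colored with $m^{O(1)}$ colors so that $M(x,y)\neq0$ whenever $x$ and $y$ share a color.} We reduce modulo small primes, as is done to quantify the residual finiteness of linear groups.\cite{BM12} Let $K$ be a number field containing the entries of the $A_g$, the $B_g$, $\psi$ and $\overline\psi$. Choose a positive integer $b$ that multiplies all of these entries into the ring of integers $\mathcal O$ of $K$. Then
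$$\mu(x,y):=b^{2m+2}M(x,y)=(b\psi)^\dagger(b^mA_x)(b^mB_y)(b\psi)\in\mathcal O.$$
This is a product of $2m+2$ matrices and vectors from a fixed finite list, so each of its Galois conjugates has modulus at most $2^{O(m)}$. For $x\in W$, the field norm of $\mu(x,x)$ is therefore a nonzero integer with $O(m)$ prime factors. Let $p_x$ be the least prime that does not divide it. Then $\mu(x,x)\notin p_x\mathcal O$, and $p_x\le m^{O(1)}$ by Chebyshev's bound $O(j\log j)$ on the $j$th prime. Color $x$ by the pair
$$\big(p_x,\ \ b^mA_x\bmod p_x\mathcal O\big).$$
The matrices have a fixed size and $|\mathcal O/p\mathcal O|=p^{[K:\mathbb Q]}$, so there are $m^{O(1)}$ colors. If $x$ and $y$ share a color, then $\mu(x,y)\equiv\mu(y,y)\not\equiv0$ modulo $p_y\mathcal O$, as required.

By the second and third facts, every color class is a code. By the first, one class has at least $\lambda^m/m^{O(1)}$ words. Taking $m$th roots gives $\lambda\le\Theta(G)$, which proves Theorem~\ref{thm:tensor}.\qed

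\medskip
What happens without the daggers in Eq.~\ref{eqn:F}? On every edge we then get $U_{g,h}D=U_{g,h}FD=FU_{g,h}D=0$. So $M(x,y)=0$ as soon as the first differing symbols of $x$ and $y$ are adjacent. The first and third facts did not use Eq.~\ref{eqn:F}, and still hold. Within a color class, the symbols that follow any given prefix now form an independent set of $G$, so the class has at most $\alpha(G)^m$ words. The uncorrected tensor product value is therefore at most $\alpha(G)$. For the 5-cycle this is $2$, whereas the capacity is $\sqrt5$.

\subsection{The Commuting Value}
Meiburg conjectured that his problem has equal tensor product and commuting operator values, which would let the hierarchy compute $\Theta$. For the corrected problem this fails, because an infinite automaton never has to bring two different histories back together.

\begin{theorem}\label{thm:commuting}
The commuting operator value of the problem in Eqs.~\ref{eqn:sym}--\ref{eqn:edge} is $q$. If $G$ has an edge, this is strictly greater than the tensor product value.
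\end{theorem}
\begin{proof}
The objective always has norm at most $q$. To attain this, let $\Gamma$ be the free group on $V$, with identity $e$, and let $\mathcal H=\ell^2(\Gamma)$. Use the left and right regular representations,
$$A_g\ket\gamma=\ket{g\gamma},\qquad B_g\ket\gamma=\ket{\gamma g^{-1}},\qquad S\ket\gamma=\ket{\gamma^{-1}},\qquad D=\ket e\!\bra e,$$
and let $F$ project onto the closed span of the vectors $\ket{x^{-1}y}$ with $x,y\in V^*$. Then $D\preceq F$ and Eq.~\ref{eqn:sym} holds. Since $U_{g,g}\ket e=\ket e$, Eq.~\ref{eqn:D} holds and the objective is $qD$. Eq.~\ref{eqn:F} holds because $U_{g,h}^\dagger\ket{x^{-1}y}=\ket{(xg)^{-1}(yh)}$. Finally, $U_{g,h}\ket e=\ket{gh^{-1}}$. For $g\ne h$ this word is reduced, while the reduced form of any $x^{-1}y$ has all of its inverse letters first. This gives Eq.~\ref{eqn:edge}.

If $G$ has an edge, merging its two endpoints into one symbol is injective on every code. So $\Theta(G)\le q-1$, and Theorem~\ref{thm:tensor} gives the strict inequality.
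\end{proof}

So reversible and quantum automata capture the Shannon capacity exactly, but a useful commuting operator bound would need constraints beyond Eqs.~\ref{eqn:sym}--\ref{eqn:edge}. These results do not decide whether $\Theta$ is computable.

\begin{thebibliography}{99}

\bibitem{Alon06} N. Alon and E. Lubetzky. The Shannon capacity of a graph and the independence numbers of its powers. {\em IEEE Trans. Inform. Theory} 52 (2006), 2172--2176.

\bibitem{BPR06} S. Basu, R. Pollack and M.-F. Roy. {\em Algorithms in Real Algebraic Geometry}, 2nd ed., Chapter 2. Springer, 2006.

\bibitem{BD92} D. Bayer and P. Diaconis. Trailing the dovetail shuffle to its lair. {\em Ann. Appl. Probab.} 2 (1992), 294--313.

\bibitem{BM12} K. Bou-Rabee and D. B. McReynolds. Extremal behavior of divisibility functions. arXiv:1211.4727, 2012.

\bibitem{Chen26} S. Chen, S. Chen, Z. Liang, S. Mao and J. Zuoning. Shannon capacity of finite graphs: from finite codes to product laws. arXiv:2612.24294, 2026.

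\bibitem{CK11} I. Csisz\'ar and J. K\"orner. {\em Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed. Cambridge University Press, 2011.

\bibitem{Haemers79} W. Haemers. On some problems of Lov\'asz concerning the Shannon capacity of a graph. {\em IEEE Trans. Inform. Theory} 25 (1979), 231--232.

\bibitem{KW97} A. Kondacs and J. Watrous. On the power of quantum finite state automata. {\em Proc. 38th FOCS} (1997), 66--75.

\bibitem{Lovasz79} L. Lov\'asz. On the Shannon capacity of a graph. {\em IEEE Trans. Inform. Theory} 25 (1979), 1--7.

\bibitem{Meiburg24} A. Meiburg. Bounding the graph capacity with quantum mechanics and finite automata. arXiv:2403.10985, 2024.

\bibitem{NPA08} M. Navascu\'es, S. Pironio and A. Ac\'in. A convergent hierarchy of semidefinite programs characterizing the set of quantum correlations. {\em New J. Phys.} 10 (2008), 073013.

\bibitem{Pin92} J.-E. Pin. On reversible automata. {\em LATIN '92}, Lecture Notes in Computer Science 583 (1992), 401--416.

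\bibitem{Severo24} D. Severo. Random permutation codes: lossless source coding of non-sequential data. arXiv:2411.14879, 2024.

\bibitem{Shannon56} C. E. Shannon. The zero error capacity of a noisy channel. {\em IRE Trans. Inform. Theory} 2 (1956), 8--19.

\end{thebibliography}

\end{document}
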